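# MINIMAX RESOURCE ALLOCATION WITHOUT MONOMODALITY: SHARP MODAL CRITERIA FOR LOCAL MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditions for local minimality are derived for the objective function $\max_i f_i(x_i)$, where the $f_i$ are arbitrary upper semicontinuous functions and the feasible set is any closed convex or closed semialgebraic set. Haddad's criterion, which requires continuous, locally monomodal $f_i$ and one resource equation with bounds, is a special case. Each side of each $f_i$ is assigned one of three modes, and two conditions are formed from these modes. The first holds if and only if the point is a local minimum under *every* increasing rescaling of the arguments of the $f_i$ about that point. The second holds if and only if it is a local minimum under *some* such rescaling. No rescaling-invariant criterion can therefore decide more cases. On a polyhedron, given the modes, both conditions are tested by $O(n^2)$ linear programs. The conditions coincide, and are then necessary and sufficient for the given problem, when at most one function has the oscillating mode, when the constraints are convex packing constraints, and when the functions are $C^2$ and shifted by almost any additive constants.

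Categories and Subject Descriptors: G.1.6 [**Mathematics of Computing**]: Optimization—*constrained optimization, nonlinear programming*

General Terms: Theory, Algorithms

Additional Key Words and Phrases: Resource allocation, minimax optimization, local minima, oscillating functions, multiple resources, o-minimal sets

## 1. INTRODUCTION

In a minimax allocation problem, limited resources are divided among $n$ activities so that the worst of their costs is as small as possible. If activity $i$ has cost $f_i(x_i)$ at level $x_i$, the problem reads

$$\text{Minimize}\quad F(x)\equiv\max_i f_i(x_i)\qquad\text{subject to}\quad x\in C. \tag{1}$$

The classical feasible set describes one resource:

$$C=\{x:\ \textstyle\sum_i x_i=L,\quad \alpha_i\le x_i\le\beta_i\}. \tag{2}$$

A typical application divides a workload among processors, with $F$ the completion time. Further resources, such as memory and bandwidth, lead to more general sets $C$.

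Most of the theory assumes monotone $f_i$ [1], [10], [11]. Brown [2], [3] admits arbitrary continuous functions, but his conditions concern global optima under knapsack-type inequalities. General minimax theory [5] gives local conditions in terms of derivatives, and these leave degenerate points undecided.

The closest earlier result is Theorem 1 of Haddad [8]. It characterizes the local minima of $F$ on (2), without derivatives, by means of fifteen modes of variation of the individual functions. A later paper [9] gives necessary conditions for the additive objective. Haddad's characterization is subject to two restrictions:

1. *Local monomodality.* Each $f_i$ must be continuous, and strictly monotone or constant on a short interval on each side of every point. Even a $C^\infty$ function can fail this requirement.
2. *A single resource.* The proof balances increments in the one equation of (2).

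This paper removes both restrictions. The first cannot simply be deleted, because two oscillating functions may be in or out of phase, and their separate shapes do not reveal which. We therefore determine exactly how much the shapes do reveal. Two functions are regarded as having the same shape at $x_i$ if they differ by an increasing change of the argument that fixes $x_i$. Haddad's modes are invariant under such *rescalings*.

The new results are as follows.

1. For upper semicontinuous $f_i$ and a class of feasible sets containing all closed convex and all closed semialgebraic sets, we characterize the points that are local minima under every rescaling, and those that are local minima under some rescaling (Theorem 1). Three modes per side suffice for both purposes.
2. For closed convex $C$, both characterizations reduce to sign conditions. Given the modes, they can be tested in polynomial time on rational polyhedra (Theorem 2). On (2) they become explicit and contain Haddad's theorem (Theorem 3).
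3. We identify three broad situations in which the two characterizations coincide (Theorem 4). Where they differ, our criteria do not decide the given instance, and we prove that no rescaling-invariant criterion can.

Several ideas are borrowed. The classification by modes and the peak set come from [8]. Rapidly separated scales have been played against o-minimal sets in model theory [6], [7], and we use that device in Theorem 1. The weak locks of Theorem 2, and the deletion procedure that finds them, are modelled on stopping sets and peeling in erasure decoding [4]. To our knowledge, the resulting optimality criteria are new.

## 2. DEFINITIONS AND PRELIMINARY ANALYSIS

### 2.1 Problem Formulation

Throughout, each $f_i:\mathbb R\to\mathbb R$ is upper semicontinuous. A function given only on $[\alpha_i,\beta_i]$ is extended by its endpoint values. We fix $x\in C\subseteq\mathbb R^n$, use the maximum norm, and define the set of feasible increments and the *peak set* by

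$$K\equiv C-x,\qquad P\equiv\{i: f_i(x_i)=F(x)\}.$$

The *descent set* of activity $i$ is

$$S_i\equiv\{s\in\mathbb R: f_i(x_i+s)<F(x)\}.$$

It is open, and it contains $0$ exactly when $i\notin P$. A *descent vector* is a $d\in K$ with $d_i\in S_i$ for all $i$. The point $x$ fails to be a local minimum exactly when there are descent vectors of arbitrarily small norm.

### 2.2 The Three Modes

A *side* is one of the half-lines $(0,\infty)$ and $(-\infty,0)$.

DEFINITION: The side $H$ of activity $i$ is

(i) *barred* if $S_i$ misses $H\cap(-\delta,\delta)$ for some $\delta>0$;

(ii) *clear* if $S_i$ is dense in $H\cap(-\delta,\delta)$ for some $\delta>0$;

(iii) *broken* otherwise, that is, if $0$ lies in the closure of each of the open sets $S_i\cap H$ and $H\setminus\overline{S_i}$.

Both sides are clear when $i\notin P$. Monotone, convex and locally monomodal functions have no broken sides. Put

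$$A_i\equiv\{0\}\cup(\text{clear sides of } i),\qquad B_i\equiv\{0\}\cup(\text{sides of } i\text{ that are not barred}).$$

Then $A_i\subseteq B_i$, and $A_i=B_i=\mathbb R$ for $i\notin P$. Choose $\delta_0>0$ so small that, within $(-\delta_0,\delta_0)$,

$$S_i\subseteq B_i,\qquad S_i\text{ is dense in each clear side},\qquad S_i\text{ contains every point if } i\notin P. \tag{3}$$

### 2.3 Rescalings

A *rescaling* is an $n$-tuple $\phi$ of increasing homeomorphisms of $\mathbb R$ with $\phi_i(0)=0$. It replaces $f_i$ and $F$ by

$$f_i^\phi(x_i+s)\equiv f_i(x_i+\phi_i(s)),\qquad F^\phi(y)\equiv\max_i f_i^\phi(y_i),$$

and leaves $C$ unchanged. The descent sets become $\phi_i^{-1}(S_i)$. Hence $P$ and all the modes are preserved.

The next lemma supplies the rescalings we need. A smooth function is *flat* at a point if all its derivatives vanish there.

**LEMMA 1**

*Let $\epsilon>0$, and let $W\subseteq(0,\infty)$ be open with $0\in\overline W$. Let $0<u_k\le v_k$, $v_{k+1}<u_k$ and $v_k\to0$. Then there is an increasing $C^\infty$ homeomorphism $\psi$ of $[0,\infty)$ that is flat at $0$, is the identity on $[\epsilon,\infty)$, and maps $[u_k,v_k]$ into $W$ for all large $k$.*

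PROOF

Let $\theta_k$ be a nondecreasing $C^\infty$ function equal to $0$ for $s\le v_{k+1}$ and to $1$ for $s\ge u_k$. Choose intervals $[p_k,p_k+w_k]\subseteq W\cap(0,\epsilon/2)$, with $w_k>0$, such that $p_k\downarrow0$ and $p_k\|\theta_k\|_{C^k}\le2^{-k}$. Put $c_k=2^{-k}\min(w_1,\dots,w_k)$. Let $h(s)=e^{-1/s}$ for $s>0$ and $h(s)=0$ otherwise, and define

$$g(s)=\sum_{k\ge1}\big[(p_k-p_{k+1})\theta_k(s)+c_k\,h(s-v_{k+1})\big].$$

The series and each of its derived series converge uniformly. Every term vanishes near $0$, so $g(0)=0$ and $g$ is flat at $0$. Moreover $g'>0$ on $(0,\infty)$, and $g\le p_1+w_1<\epsilon/2$.

On $[u_k,v_k]$ the terms of index $l<k$ vanish, and $\theta_l=1$ for $l\ge k$. There we have

$$p_k\le g\le p_k+\textstyle\sum_{l\ge k}c_l\le p_k+w_k,$$

so $g([u_k,v_k])\subseteq W$.

Finally, let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,\epsilon/2]$ and to $1$ on $[\epsilon,\infty)$. The function $\psi=(1-\chi)g+\chi s$ has derivative $(1-\chi)g'+\chi+\chi'(s-g)>0$ for $s>0$, and has all the required properties. ∎

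By reflection, the lemma also applies on the negative side.

### 2.4 Tame Feasible Sets

DEFINITION: The set $C$ is *tame at $x$* if, for some $\eta>0$, the set $K_0\equiv K\cap[-\eta,\eta]^n$ is compact and has a finite partition into nonempty sets, called *cells*, such that:

(T1) Each coordinate has constant sign ($+$, $0$ or $-$) on each cell.

(T2) If a cell $M'$ meets the closure of a cell $M$, then for every $p\in M'$ there is a continuous arc $\gamma:[0,1]\to K_0$ with $\gamma(0)=p$ and $\gamma((0,1])\subseteq M$, each of whose coordinates is constant or strictly monotone.

By (T1), $\{0\}$ is a cell.

**LEMMA 2**

*A closed set $C$ is tame at $x$ in either of the following cases:*

(i) *$C$ is convex. The cells may then be taken to be the classes of points of $K_0$ with the same sign vector.*

(ii) *The intersection of $C$ with some cube centered at $x$ is definable in an o-minimal expansion of the real field.*

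Case (ii) includes semialgebraic sets. By [12], it also includes sets given near $x$ by finitely many real-analytic equations and weak inequalities.

PROOF

(i) If $M'$ meets $\overline M$, every coordinate that is nonzero on $M'$ has the same sign on $M$. For $p\in M'$ and $q\in M$, the segment $\gamma(t)=(1-t)p+tq$ therefore lies in $M$ for $0<t\le1$.

(ii) We use three standard facts from [13].

- *Stratification* (Chapter 4). A closed definable set has a finite definable partition, compatible with any given finite family of definable subsets, in which each frontier $\overline M\setminus M$ is a union of pieces.
- *Curve selection* (Chapter 6). Each point of $\overline M\setminus M$ is the limit, as $t\downarrow0$, of a continuous definable curve in $M$.
- *Monotonicity* (Chapter 3). A definable function of $t$ is constant or strictly monotone on some interval $(0,t_0)$.

Stratify $K_0$ compatibly with the sign classes. If $M'\ne M$ meets $\overline M$, then $M'\subseteq\overline M\setminus M$, and the last two facts give the arc. If $M'=M$, take the constant arc. ∎

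### 2.5 Chains and Cascades

Fix a partition satisfying (T1) and (T2). A cell is *admissible* if it lies in $B_1\times\dots\times B_n$. It is *full* if every coordinate with index in $P$ is nonzero on it. For a point $d$ of an admissible cell $M$, let

$$J(d)=J(M)\equiv\{i: d_i\notin A_i\}.$$

This is the set of coordinates that move into broken sides.

A *chain* is a sequence of admissible cells $M_0=\{0\},M_1,\dots,M_m$ such that

$$M_{k-1}\cap\overline{M_k}\neq\emptyset,\qquad |J(M_k)\setminus J(M_{k-1})|\le1\qquad(1\le k\le m). \tag{4}$$

Thus a chain enters broken sides one at a time. A *cascade* is a chain whose last cell is full. These notions depend on the $f_i$ only through $P$ and the modes.

## 3. MAIN RESULTS

### 3.1 Local Minima

**THEOREM 1**

*Let the $f_i$ be upper semicontinuous, and let $C$ be tame at $x$.*

(i) *The point $x$ is a local minimum of $F^\phi$ on $C$ for **every** rescaling $\phi$ if and only if*

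$(C_S)$ *no full admissible cell has $0$ in its closure.*

(ii) *The point $x$ is a local minimum of $F^\phi$ on $C$ for **some** rescaling $\phi$ if and only if*

$(C_N)$ *there is no cascade.*

(iii) *Let $\epsilon>0$. A rescaling that destroys local minimality when $(C_S)$ fails, and one that produces it when $(C_N)$ holds, can each be chosen of class $C^\infty$. Each $\phi_i$ can be taken to be the identity outside $[-\epsilon,\epsilon]$, and the identity everywhere if activity $i$ has no broken side.*

In particular,

$$(C_S)\ \Longrightarrow\ x\text{ is a local minimum of }F\ \Longrightarrow\ (C_N), \tag{5}$$

and neither condition depends on the partition chosen.

PROOF

**Part (i).** *Sufficiency:* Condition $(C_S)$ is invariant under rescaling, so it suffices to treat $F$. Suppose there are descent vectors tending to $0$. Infinitely many of them lie in one cell $M$, and so $0\in\overline M$. This cell is admissible by (3). It is full because $0\notin S_i$ for $i\in P$. Thus $(C_S)$ fails.

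*Necessity:* Let $M$ be full and admissible with $0\in\overline M$. By (T2) there is an arc $\gamma$ from $0$ into $M$. For $i\in P$, the coordinate $\gamma_i$ is strictly monotone and runs in a side $H_i$ that is not barred.

If $i\in P$ has no broken side, then $H_i$ is clear. The set $\{t:\gamma_i(t)\in S_i\}$ is then open and dense in some interval $(0,t_0)$. A finite intersection of dense open sets is dense, so we can choose a strictly decreasing sequence $t_k\to0$ with $\gamma_i(t_k)\in S_i$ for all these $i$. For these $i$, and for $i\notin P$, let $\phi_i$ be the identity.

For each remaining $i$, apply Lemma 1 on $H_i$ with $W=S_i\cap H_i$ and the one-point intervals $\{\gamma_i(t_k)\}$. This gives $\phi_i$ on $H_i$ with $\phi_i(\gamma_i(t_k))\in S_i$ for large $k$. On the opposite side use any map furnished by Lemma 1.

For large $k$, the points $\gamma(t_k)$ are descent vectors for $F^\phi$, and they tend to $0$.

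**Part (ii).** *Necessity:* Suppose $M_0,\dots,M_m$ is a cascade. It remains one after any rescaling, so it suffices to show that $x$ is not a local minimum of $F$. Fix $0<\delta<\delta_0$. We show by induction that each $M_k$ contains a point $d$ with

$$\|d\|<\delta,\qquad d_i\in S_i\ \text{ whenever } d_i\ne0. \tag{6}$$

For $k=0$ take $d=0$. Suppose $p\in M_{k-1}$ satisfies (6), and let $\gamma$ be an arc from $p$ into $M_k$ as in (T2). Since the $S_i$ are open, there is $t_0>0$ such that, for $0<t<t_0$, we have $\|\gamma(t)\|<\delta$ and $\gamma_i(t)\in S_i$ whenever $p_i\neq0$.

Now let $i$ be a coordinate that vanishes at $p$ but not on $M_k$. Then $\gamma_i$ maps $(0,t_0)$ homeomorphically onto an interval with endpoint $0$, in a side that is not barred. Hence

$$T_i\equiv\{t\in(0,t_0):\gamma_i(t)\in S_i\}$$

is open and nonempty. By (3), it is dense if that side is clear. By (4), the side is broken for at most one such $i$. The sets $T_i$ therefore have a common point $t$, and $\gamma(t)$ satisfies (6).

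Because $M_m$ is full, (3) and (6) show that the point obtained in $M_m$ is a descent vector. Its norm is less than the arbitrary number $\delta$.

*Sufficiency:* Suppose there is no cascade. We construct widely separated scales, show that an increment using these scales must lie at the end of a chain, and then confine the broken descent sets to these scales.

(A) *The scales.* There are finitely many cells, so some closed cube $Q$ centered at $0$ meets only cells that have $0$ in their closure. We construct intervals $I_k=[r_k,2r_k]$, with $0<2r_{k+1}<r_k$, having the following property.

> $(*)$ Let $M$ be a cell, and let $d\in\overline M\cap Q$ satisfy $|d_j|\le2r_k$. Then there is $d'\in\overline M\cap Q$ such that $d'_j=0$ and, for all $i$ and all $l<k$, $|d_i|\in I_l$ implies $|d_i'|\in I_l$.

Suppose $I_1,\dots,I_{k-1}$ have been chosen. Consider the sets

$$Y=\{d\in\overline M\cap Q:\ |d_i|\in I_{l(i)}\text{ for all } i\in E\},$$

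where $M$ is a cell, $E\subseteq\{1,\dots,n\}$ may be empty, and $l$ maps $E$ into $\{1,\dots,k-1\}$. There are finitely many such sets, and all are compact. Whenever $Y$ is nonempty and $d_j$ vanishes nowhere on it, $\min_Y|d_j|$ is positive. Choose $r_k>0$ so that $2r_k$ is smaller than all these minima and, if $k>1$, smaller than $r_{k-1}$.

To verify $(*)$, take $E=\{i:|d_i|\in I_1\cup\dots\cup I_{k-1}\}$ and the corresponding set $Y$ containing $d$. Since $|d_j|\le2r_k$, the $j$th coordinate must vanish at some point $d'\in Y$.

(B) *Graded points.* Call $d\in K_0\cap Q$ *graded* if its cell is admissible and the numbers $|d_i|$, $i\in J(d)$, lie in pairwise different intervals $I_k$. We claim that the cell $M$ of a graded point $d$ is the last cell of some chain. The proof is by induction on $|J(d)|$.

If $J(d)=\emptyset$, then $\{0\},M$ is a chain, because $0\in\overline M$ by the choice of $Q$.

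Otherwise, let $j\in J(d)$ be the coordinate whose interval $I_k$ has the largest index, and take $d'$ from $(*)$. Since $K_0$ is closed, $d'$ lies in some cell $M'$. Since $d'\in\overline M$, each $d_i'$ is zero or has the sign of $d_i$. Hence $M'$ is admissible and $J(d')\subseteq J(d)\setminus\{j\}$. For $i\in J(d)\setminus\{j\}$, the number $|d'_i|$ lies in the same interval as $|d_i|$. Therefore $J(d')=J(d)\setminus\{j\}$, and $d'$ is graded.

By induction, some chain ends at $M'$. Appending $M$ preserves (4), and the claim follows.

(C) *The rescaling.* For each broken side $H$ of activity $i$, apply Lemma 1 with $W=H\setminus\overline{S_i}$ and the disjoint intervals

$$\{s\in H:\ 2r_{k+n}\le|s|\le r_k\},\qquad k\equiv i\pmod n.$$

The resulting map sends all but finitely many of these intervals outside $S_i$. Thus, for all sufficiently small $s\in H$,

$$\phi_i(s)\in S_i\ \Longrightarrow\ |s|\in I_k\text{ for some } k\equiv i\pmod n. \tag{7}$$

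If only one side of $i$ is broken, use any map from Lemma 1 on the other side. If neither is broken, let $\phi_i$ be the identity.

Let $d$ be a sufficiently small descent vector for $F^\phi$. As in part (i), its cell is admissible and full. By (7), $d$ is graded, since different coordinates use different residues modulo $n$. By (B), its cell ends a chain, and this chain is a cascade. The contradiction shows that $x$ is a local minimum of $F^\phi$.

**Part (iii).** In both constructions, each $\phi_i$ is either the identity or consists of two maps from Lemma 1. Such maps are flat at $0$, so they join to form a $C^\infty$ function. ∎

We call $x$ *undecided* if $(C_N)$ holds and $(C_S)$ fails.

**COROLLARY**

*Under the hypotheses of Theorem 1, every rescaling-invariant sufficient condition for local minimality implies $(C_S)$, and every rescaling-invariant necessary condition is implied by $(C_N)$.*

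*Suppose in addition that $x$ is undecided and the $f_i$ are $C^\infty$. For every $\epsilon>0$ there are two $C^\infty$ problems on $C$ whose functions have the same modes and the same Taylor series at $x_i$ as the $f_i$, and equal $f_i$ outside $[x_i-\epsilon,x_i+\epsilon]$. The point $x$ is a local minimum in one of these problems and not in the other.*

PROOF

Everything but the statement on Taylor series is immediate from Theorem 1. Only functions with a broken side are altered. For such a function, $f_i-F(x)$ has a sequence of distinct zeros tending to $x_i$, by the intermediate value theorem. Rolle's theorem shows that $f_i$ is flat at $x_i$. The same argument applies to $f_i^\phi$. ∎

### 3.2 Convex Feasible Sets

For convex $C$ the cells can be eliminated from the criteria. Let $Z\subseteq P$ be nonempty. A vector $d\in K$ *opens* $Z$ if $d_i\in B_i$ for all $i\in Z$ and $d_i\ne0$ for some $i\in Z$. It opens $Z$ *simply* if, in addition, $d_i\notin A_i$ for at most one $i\in Z$.

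The set $Z$ is a *lock* if no vector opens it. It is a *weak lock* if no vector opens it simply.

**THEOREM 2**

*Let the $f_i$ be upper semicontinuous, and let $C$ be closed and convex. Then:*

(i) *$(C_S)$ holds if and only if there is a lock.*

(ii) *$(C_N)$ holds if and only if there is a weak lock.*

(iii) *If $C$ is a polyhedron given by linear inequalities, and $P$ and the modes are known, each condition can be tested by at most $|P|(|P|+1)$ linear feasibility problems. For rational data this takes polynomial time.*

PROOF

Use the cells of Lemma 2(i). Every cell has $0$ in its closure, and every sign vector occurring in $K$ occurs in $K_0$.

*Sufficiency in* (i) *and* (ii): A point of a full admissible cell opens every nonempty $Z\subseteq P$. A lock therefore implies $(C_S)$.

Given a cascade and a nonempty $Z\subseteq P$, let $M_k$ be the first cell on which some coordinate in $Z$ is nonzero. Then $J(M_k)\cap Z\subseteq J(M_k)\setminus J(M_{k-1})$. By (4), the points of $M_k$ open $Z$ simply. A weak lock therefore implies $(C_N)$.

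*Necessity in* (i) *and* (ii): Suppose there is no weak lock. Among the last cells of chains, choose $M$ so that

$$Z=\{i\in P:\ d_i=0\text{ on } M\}$$

is as small as possible. If $Z\ne\emptyset$, some $q\in K_0$ opens it simply. Take $d\in M$. For small $t>0$, the $i$th coordinate of $(1-t)d+tq$ has the sign of $d_i$ if $d_i\neq0$, and the sign of $q_i$ otherwise. These points lie in a single admissible cell $M^+$, with $d\in\overline{M^+}$ and

$$J(M^+)\setminus J(M)\subseteq\{i\in Z:q_i\notin A_i\}.$$

Thus $M^+$ extends the chain and has a smaller set $Z$, a contradiction. Hence $Z=\emptyset$, and there is a cascade.

If there is no lock, choose $M$ among all admissible cells, and let $q$ be any vector of $K_0$ that opens $Z$. The same argument shows that $M$ is full.

*Part* (iii): Start with $Z=P$. Delete an index $j$ from $Z$ whenever some $d\in K$ satisfies

$$d_j\in B_j\setminus\{0\},\qquad d_i\in A_i\ \text{ for all } i\in Z\setminus\{j\}. \tag{8}$$

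Such a $d$ opens simply every subset of $Z$ containing $j$, so no member of a weak lock is ever deleted. Conversely, a vector that opens $Z$ simply satisfies (8) for some $j$. The procedure therefore ends with a weak lock if one exists, and with the empty set otherwise. To test for a lock, replace $A_i$ by $B_i$ in (8).

The set $K$ has the same sign vectors as the cone defined by the constraints tight at $x$. In that cone we may normalize $d_j=\pm1$, and each condition $d_i\in A_i$ or $d_i\in B_i$ is linear. One round thus requires at most $2|Z|$ linear feasibility problems. Summing over $|Z|=|P|,\dots,1$ gives the bound. ∎

### 3.3 A Single Resource

For the feasible set (2), define

$$U\equiv\{i: x_i<\beta_i\text{ and the positive side of } i\text{ is not barred}\},$$

$$D\equiv\{j: x_j>\alpha_j\text{ and the negative side of } j\text{ is not barred}\}.$$

A *transfer* is a pair $(i,j)\in U\times D$ with $i\ne j$. Its two sides are the positive side of $i$ and the negative side of $j$.

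**THEOREM 3**

*Let the $f_i$ be upper semicontinuous, and let $C$ be given by (2).*

(a) *If $P\not\subseteq U\cup D$, or if there is no transfer, then $x$ is a local minimum under every rescaling.*

(b) *If $P\subseteq U\cup D$ and some transfer has a clear side, then $x$ is a local minimum under no rescaling.*

(c) *In the remaining case, $x$ is undecided.*

PROOF

If $p\in P\setminus(U\cup D)$, then $\{p\}$ is a lock. A vector $d$ that opens $P$ is nonzero, has coordinate sum zero, and lies in $\prod_i B_i$. Hence

$$d_i>0>d_j\quad\text{for some transfer }(i,j). \tag{9}$$

If there is no transfer, $P$ is therefore a lock. This proves (a).

Now suppose that $P\subseteq U\cup D$ and that $(i,j)$ is a transfer. Let $Z\subseteq P$ be nonempty, and write $e^i$ for the unit vectors.

If $Z$ contains $i$ or $j$, a small positive multiple of $e^i-e^j$ opens $Z$. It does so simply if the transfer has a clear side.

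Otherwise take $p\in Z$. Use a small positive multiple of $e^p-e^j$ if $p\in U$, and of $e^i-e^p$ if $p\in D$. This vector changes only one coordinate in $Z$, and opens $Z$ simply.

Thus there is no lock, and in case (b) there is no weak lock. In case (c), both sides of every transfer are broken, so both of its indices lie in $P$. By (9), no vector opens $P$ simply, and $P$ is a weak lock. Theorems 1 and 2 complete the proof. ∎

To recover Theorem 1 of [8], assume local monomodality, $n\ge2$, and nondegenerate attainable bounds. No side is broken, so case (c) cannot occur. Haddad's condition $(C_1)$ says that $P\not\subseteq U\cup D$. When it fails, every index lies in $U\cup D$. There is then no transfer exactly when $U=\emptyset$ or $D=\emptyset$, and these are his conditions $(C_2)$ and $(C_3)$.

### 3.4 Cases in Which the Conditions Coincide

**THEOREM 4**

*Let the $f_i$ be upper semicontinuous, and let $C$ be tame at $x$. In each of the following cases, $x$ is a local minimum of $F$ if and only if $(C_S)$ holds, and if and only if $(C_N)$ holds.*

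(a) *At most one activity has a broken side at $x$.*

(b) *$C$ is a convex packing set: it is a closed convex subset of the nonnegative orthant, and $0\le z\le y\in C$ implies $z\in C$.*

(c) *$f_i=g_i+c_i$, where the $g_i$ are $C^2$ and the constant vector $c$ lies outside a set of Lebesgue measure zero. This set depends only on the $g_i$, not on $C$ or $x$.*

Part (b) is a local counterpart of Brown's observation [2] that knapsack inequalities accommodate arbitrary continuous functions.

PROOF

By (5), it suffices to show that $(C_N)$ implies $(C_S)$.

(a) If $M$ is full and admissible with $0\in\overline M$, then $|J(M)|\le1$. So $\{0\},M$ is a cascade.

(b) We show that a set $Z$ opened by some $d$ is also opened simply. If $d_j<0$ for some $j\in Z$, then $d_je^j\in K$ opens $Z$ simply. Otherwise choose $j\in Z$ with $d_j>0$, and replace the other coordinates of $d$ in $Z$ by zero. The new vector is in $K$ and opens $Z$ simply. Every weak lock is therefore a lock.

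(c) We use a covering argument of Sard's type. For a positive integer $R$, let $V_i^R$ be the set of values of $g_i$ at points of $[-R,R]$ where $g_i'=g_i''=0$. Divide $[-R,R]$ into $m$ equal intervals. By Taylor's theorem and the uniform continuity of $g_i''$ on $[-R,R]$, the set $V_i^R$ is covered by $m$ intervals of length $o(m^{-2})$. The difference set $V_i^R-V_j^R$ is then covered by $m^2$ intervals of length $o(m^{-2})$, and so has measure zero.

Exclude the null set of vectors $c$ for which $c_j-c_i\in V_i^R-V_j^R$ for some $R$ and some $i\ne j$. If activity $i$ has a broken side, then $i\in P$, and Rolle's theorem gives $g_i'(x_i)=g_i''(x_i)=0$. Two such activities would satisfy $c_j-c_i=g_i(x_i)-g_j(x_j)$, which has been excluded. Hence (a) applies. ∎

### 3.5 Local Maxima and the Objective $\min_i f_i(x_i)$

Local maxima have no undecided case. We record the elementary extension of Theorem 2 of [8].

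**THEOREM 5**

*Let the $f_i$ be upper semicontinuous, and let $C$ be tame at $x$. Then $x$ is a local maximum of $F$ if and only if the following holds. Whenever $i\in P$ and the $i$th coordinate lies in a side $H$ on some cell with $0$ in its closure, $f_i(x_i+s)\le F(x)$ for all sufficiently small $s\in H$.*

PROOF

*Sufficiency:* Every sufficiently small $d\in K$ lies in a cell with $0$ in its closure. So $f_i(x_i+d_i)\le F(x)$ for $i\in P$. For $i\notin P$ the same inequality follows from (3).

*Necessity:* Take an arc from $0$ into the cell. For every $t_0>0$, its $i$th coordinate assumes all sufficiently small values in $H$ on $(0,t_0)$. Local maximality gives the inequality at these values. ∎

Since $\min_i f_i=-\max_i(-f_i)$, all the results carry over to $\min_i f_i(x_i)$ with lower semicontinuous $f_i$, with minima and maxima interchanged.

## 4. EXAMPLES

*Example 1: Oscillation with one resource.* Let $h(s)=s\sin(1/s)$ and $h(0)=0$. This is the function cited in [8] as falling outside that analysis. Take $n=2$, $L=2$, bounds $[0,2]$, and $x=(1,1)$, with

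$$f_1(1+s)=h(s),\qquad f_2(1+s)=\pm h(s).$$

All four sides are broken, so Theorem 3(c) applies. Indeed, $F(1+s,1-s)$ equals $h(s)$ for the plus sign and $|h(s)|$ for the minus sign. Only the latter has a local minimum at $s=0$.

Now add a third activity with the same bounds and $f_3(1+s)=s$. Take $L=3$ and $x=(1,1,1)$. The transfer $(1,3)$ has a clear side. By Theorem 3(b), $x$ is not a local minimum for either sign, however the functions are rescaled.

*Example 2: Several resources.* Let $C=\{y:Gy=b\}$, where $G$ is an $m\times n$ matrix with $n>m$ and every $m$ columns independent. Suppose all activities are in $P$, and each has either two clear sides or two broken sides.

A nonzero increment has at least $m+1$ nonzero coordinates, and every set of $m+1$ indices is the support of an increment. In particular there is no lock.

If at least $m$ activities are clear, any index belongs to such a support with at most one broken member. There is then no weak lock, and $x$ is never a local minimum. If fewer than $m$ are clear, every nonzero increment moves at least two broken activities. Then $P$ is a weak lock, and $x$ is undecided. The threshold is exactly one clear activity per resource equation.

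*Example 3: The role of convexity.* Let $n=2$, with both positive sides broken, and let

$$K=\{d: d_1\ge0,\ 0\le d_2\le d_1^2\}.$$

The cells with sign vectors $(0,0)$, $(+,0)$, $(+,+)$ form a cascade, so $x$ is never a local minimum. A descent is found by first choosing $d_1\in S_1$, and then a much smaller $d_2\in S_2$.

Replace $K$ by its boundary, the two curves $d_2=0$ and $d_2=d_1^2$ with $d_1\ge0$. The sign vectors are unchanged, but the second cell no longer meets the closure of the third. There is no cascade, and $x$ is undecided. Without convexity, the adjacency of cells in Theorem 1 cannot be replaced by the sign conditions of Theorem 2.

*Example 4: The role of tameness.* Let $n=1$, $x=0$, and $C=\{0,1,\tfrac12,\tfrac13,\dots\}$. The functions $-|s|$ and $-|s\sin(\pi/s)|$, both taken to be $0$ at $0$, each have two clear sides. The origin is a local minimum on $C$ for the second function only. Some restriction on $C$ is therefore needed in Theorem 4(a).

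## 5. CONCLUSIONS

The modal analysis of minimax allocation extends from locally monomodal functions and one resource to all upper semicontinuous functions on tame feasible sets. Once each side is classified as barred, clear or broken, a point falls into exactly one of three classes: it is a local minimum under every rescaling, under none, or under some but not all. Theorem 1 identifies the class. Given the modes, Theorem 2 computes it in polynomial time on rational polyhedra, and Theorem 3 reads it off directly for one resource.

The third class is empty in Haddad's setting and in the wider settings of Theorem 4. Where it occurs, the answer depends on how the oscillations of different functions are aligned, and no finer classification of their separate shapes can supply it.
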